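# Fast Equilibrium of the Loss without Mixing: SGD on Spherical p-Spin Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang & Wang (2022) suggested that the loss of a normalized network forgets its initialization because most of the parameter sphere drains into different minima with nearly identical landscapes. We prove a finite-horizon form of this explanation for the pure spherical $p$-spin loss in dimension $d$, with $p\ge3$ and isotropic Gaussian gradient noise.

Fix a tolerance $\epsilon$, let the intrinsic learning rate $\lambda_e$ be small, and let $d$ be large. From all but an exponentially small fraction of initial directions, with high probability, SGD with weight decay is at an $\epsilon$-approximate local minimum at every step between $O(1/\lambda_e)$ and $c(\epsilon)d$. The loss and the Hessian eigenvalue distribution there are explicit up to $\epsilon$. The parameters do not mix: deeper minima act as traps, and independent runs stay almost orthogonal for order $\sqrt d$ steps.

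The main ingredient is a sharp barrier, which also holds for mixed models: no algorithm using $o(d)$ gradient evaluations gets a fixed amount below the threshold loss. The earlier proofs of this threshold known to us cover a dimension-free number of steps. We do not prove convergence in total variation, or any statement at infinite time.

## 1. Introduction

### 1.1. Background and motivation

Normalization layers make the loss $\mathcal L(w)$ of a network invariant under rescaling of $w\in\mathbb R^d$. SGD is then governed by the intrinsic learning rate $\lambda_e$, the product of the learning rate and the weight decay. The Fast Equilibrium Conjecture of Li et al. (2020) predicts that the network's outputs reach equilibrium in $O(1/\lambda_e)$ steps, and that this equilibrium does not depend on the initialization.

The first prediction has been established, in various forms, by Wang & Wang (2022), Li et al. (2022) and Li et al. (2024). These works fix $d$ and let $\lambda_e\to0$. A trajectory then remains in the basin where it started, so they do not explain the second prediction when there are several basins.

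Wang & Wang (2022, Figures 13 and 14) observed that runs from two random initial points stay almost orthogonal and yet have the same loss. They proposed that most of the sphere might be covered by basins with similar landscapes, and asked for an analysis in their Question 6.1. As they noted, this cannot hold for every loss function.

We study the question for the spherical $p$-spin loss, a standard model of a high-dimensional non-convex landscape (Choromanska et al., 2015; Sagun et al., 2015). Its local minima have losses spread over a whole interval $(-E_0,-E_\infty)$, so agreement between runs is not forced by the list of minima. This distinguishes it from the topologically trivial regimes studied, for instance, by Montanari & Saeed (2026). Cugliandolo & Kurchan (1993) predicted that low-temperature dynamics settles near the *threshold* $-E_\infty$.

### 1.2. Restriction of existing tools and our goal

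To show that the loss stays at the threshold, one needs two bounds.

The first says that the dynamics gets down to the threshold. Sellke (2024) proved this for low-temperature Langevin dynamics.

The second says that it gets no lower. Huang & Sellke (2023; 2025a) proved this for algorithms that are Lipschitz functions of the landscape with a dimension-free constant. That class contains gradient methods run for a bounded number of steps. The available Lipschitz constant grows exponentially with the number of steps, so this approach gives nothing after order $\log d$ steps. The mean-field equations (Ben Arous et al., 2006), the limit theorem of Benning & Döring (2024) and the Langevin result of Huang & Sellke (2025b) are also statements about bounded time.

Our goal is to prove the second bound for a number of steps proportional to $d$. This covers training runs that are long, but short compared with the number of parameters.

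### 1.3. Our contributions

(1) We prove that an algorithm with $k$ gradient evaluations gets at most $O(\sqrt{k/d})$ below the threshold (Theorem 4.2). This holds for every finite mixture without a linear term. No stability or computational restriction is placed on the algorithm.

(2) For the pure model with Gaussian noise and small $\lambda_e$, we deduce that the loss and the local landscape forget the initialization, up to $\epsilon$, from step $O(1/\lambda_e)$ until step $cd$ (Theorem 4.3). The constants do not depend on $d$.

(3) In the same model, independent runs stay almost orthogonal for $c\sqrt d$ steps (Theorem 4.4). The common loss level is also not that of the Gibbs equilibrium (Theorem 4.5).

The proof of (1) writes the landscape in an orthonormal basis built from the algorithm's own queries. This is a tensor analogue of the tridiagonalization of Gaussian matrices (Trotter, 1984). It uses the conditioning technique of Bolthausen (2014), which Li & Wei (2022) applied over long horizons in spiked matrix models. Related ideas give query lower bounds for quadratic objectives (Chewi et al., 2023). Our Lemma C.2 plays the role of the variational bound of El Alaoui et al. (2021) for message passing.

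### 1.4. Limitations

The loss is a Gaussian model and not a trained network. The statements about SGD need the pure model and isotropic Gaussian noise. We control the loss up to a tolerance that tends to $0$ with $\lambda_e$, which is weaker than the total variation statement in the conjecture. Our horizon is linear in $d$, so we do not identify the exact attracting basins of the gradient flow (Question 5.1).

## 2. Preliminaries

Write $\bar w=w/|w|$, let $P_w$ be the projection onto $w^\perp$, and let $\mathbf m$ be the uniform probability measure on $\mathbb S^{d-1}$. The gradient and Hessian on the sphere are $\overline\nabla$ and $\overline\nabla^2$. For a subspace $V$, $P_V$ is the projection onto $V$.

Fix $\sigma>0$. Let $z_0,z_1,\dots$ be independent $\mathcal N(0,\frac{\sigma^2}{d}\mathrm{Id})$ vectors, independent of the landscape. The stochastic gradient is
$$g(w,z)=\nabla\mathcal L(w)+P_wz/|w|.$$
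This is the standard noise of Wang & Wang (2022), normalized so that its total variance does not grow with $d$.

**SGD with weight decay** is
$$w_{k+1}=(1-\lambda_e)w_k-\eta\,g(w_k,z_k).\tag{1}$$
Its effective learning rate is $\zeta_k=\eta/|w_k|^2$.

**SGD with constant effective learning rate** $\zeta=\sqrt{2\lambda_e}/\sigma$ is
$$w_{k+1}=\frac{w_k-\zeta g(w_k,z_k)}{|w_k-\zeta g(w_k,z_k)|},\qquad w_0\in\mathbb S^{d-1}.\tag{2}$$

Its **spherical SDE model**, with $B^{\mathbb S}$ a Brownian motion on the sphere, is
$$dW_t=-\zeta\Big(\overline\nabla\mathcal L(W_t)\,dt+\tfrac{\sigma}{\sqrt d}\,dB^{\mathbb S}_t\Big).\tag{3}$$
The Gibbs equilibrium of (3) is $\mu\propto e^{-d\mathcal L/\theta}\mathbf m$, where $\theta=\zeta\sigma^2/2$.

## 3. The random landscape model

### 3.1. Description of the model

Give the space $\mathrm{Sym}^r(\mathbb R^d)$ of symmetric tensors the Hilbert–Schmidt inner product. Let $G_r$ be independent standard Gaussian elements of these spaces. For fixed coefficients $b_r$, not all zero, put
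$$H(x)=\frac1{\sqrt d}\sum_{r=2}^pb_r\langle G_r,x^{\otimes r}\rangle,\qquad\mathcal L(w)=H(\bar w).$$
The covariance of $H$ is $\xi(x\cdot x')/d$, where $\xi(q)=\sum_r b_r^2q^r$. The **threshold** is $-E_\xi$, where
$$E_\xi=\int_0^1\sqrt{\xi''(q)}\,dq .$$

**Assumption 3.1** (Pure model). $\xi(q)=q^p$ with $p\ge3$. In this case $E_\xi=E_\infty:=2\sqrt{(p-1)/p}$.

### 3.2. Known geometry

Under Assumption 3.1, on the tangent space at $x\in\mathbb S^{d-1}$,
$$\overline\nabla^2\mathcal L(x)=P_x\nabla^2H(x)P_x-p\,\mathcal L(x)\,\mathrm{Id}.\tag{4}$$
The next lemma is standard; compare Subag (2021).

**Lemma 3.2.** *Under Assumption 3.1 there is $K=K(p)\ge1$ with the following property. For each $\delta>0$ and all large $d$, with probability at least $1-2e^{-d}$:*

*(a) $\mathcal L$ and its first three derivatives have operator norm at most $K$ on $\{1/2\le|w|\le2\}$;*

*(b) at every $x\in\mathbb S^{d-1}$, the eigenvalue distribution of $P_x\nabla^2H(x)P_x$ on $x^\perp$ is within Kolmogorov distance $\delta$ of the semicircle law on $[-pE_\infty,pE_\infty]$.*

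We quote the following results. They are used only for Theorem 4.5.

**Proposition 3.3** (Auffinger et al., 2013; Subag, 2017). *Under Assumption 3.1 there are constants $E_0>E_1>E_\infty$ such that:*

*(a) $\min\mathcal L\to-E_0$ in probability as $d\to\infty$;*

*(b) for each $u<-E_1$, the probability that $\mathcal L|_{\mathbb S^{d-1}}$ has a critical point with value at most $u$ and a negative Hessian eigenvalue is exponentially small in $d$.*

### 3.3. First-order algorithms

**Definition 3.4.** An *algorithm with $k$ gradient evaluations* chooses $x_1,\dots,x_{k+1}\in\mathbb R^d$ in turn. Each $x_j$ is a measurable function of a random seed, independent of $H$, and of the values $H(x_i),\nabla H(x_i)$ for $i<j$. Its *span* is the span of $x_1,\dots,x_{k+1}$ and $\nabla H(x_1),\dots,\nabla H(x_k)$.

The definition includes $k$ steps of (1) or (2) from an initial point independent of $H$. It also includes momentum, Adam, restarts and arbitrary learning rate schedules.

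## 4. Three-stage evolution

Constants may depend on $\xi$, $\sigma$ and the tolerance $\epsilon$, but not on $d$, $\lambda_e$, $\eta$ or $w_0$. Given a constant $C$, put
$$k_0=\frac{C}{\lambda_e}\log(\zeta_0+\zeta_0^{-1})\ \text{ for (1)},\qquad k_0=\frac C{\lambda_e}\ \text{ for (2)}.$$

**Stage 1: Descent.** SGD reaches the threshold from every initial point.

**Theorem 4.1.** *Under Assumption 3.1, for each $\epsilon>0$ there are $C,c,\lambda_0,d_0>0$ such that the following holds for $\lambda_e\le\lambda_0$ and $d\ge d_0$, with probability at least $1-e^{-cd}$ over the landscape. For every $w_0\neq0$, with probability at least $1-e^{-cd}$ over the noise, the iterates of (1) or (2) satisfy*
$$\mathcal L(w_k)\le-E_\infty+\epsilon\qquad\text{for all }k\in[k_0,e^{cd}].$$

This is a version of the theorem of Sellke (2024) for discrete time and weight decay. The proof follows his idea of linearizing near approximate saddles.

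**Stage 2: Diffusion along the threshold.** The next theorem is the central one. It does not need Assumption 3.1.

**Theorem 4.2.** *There is $C=C(\xi)$ such that the following holds for every $s\ge1$ and every algorithm with $k\le(d-1)/2$ gradient evaluations. With probability at least $1-e^{-s}$, every nonzero $w$ in the span of the algorithm satisfies*
$$\mathcal L(w)\ \ge\ -E_\xi-C\sqrt{\frac{k+s}{d}} .$$

The level $-E_\xi$ is the one attained by the algorithm of Subag (2021). In the pure case, Theorem 4.1 shows that it cannot be improved even for SGD. The two bounds together give our answer to the question in §1.1.

**Theorem 4.3** (Similar landscapes). *Under Assumption 3.1, for each $\epsilon>0$ there are $C,c,\lambda_0,d_0>0$ such that the following holds for $\lambda_e\le\lambda_0$, $d\ge d_0$ and any given $\eta$ and $|w_0|$. With probability at least $1-e^{-cd}$ over the landscape, there is a set $\Lambda\subset\mathbb S^{d-1}$ with $\mathbf m(\Lambda)\ge1-e^{-cd}$ and the following property.*

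*If $\bar w_0\in\Lambda$, then with probability at least $1-e^{-cd}$ over the noise, the iterates of (1) or (2) satisfy, for all $k\in[k_0,cd]$:*

*(i) $|\mathcal L(w_k)+E_\infty|\le\epsilon$;*

*(ii) $|\overline\nabla\mathcal L(\bar w_k)|\le\epsilon$ and $\overline\nabla^2\mathcal L(\bar w_k)\succeq-\epsilon\,\mathrm{Id}$;*

*(iii) the eigenvalue distribution of $\overline\nabla^2\mathcal L(\bar w_k)$ is within Kolmogorov distance $\epsilon$ of the semicircle law on $[0,2pE_\infty]$.*

Different runs find this common landscape in different places.

**Theorem 4.4.** *Under Assumption 3.1 there is $c=c(p)>0$ such that the following holds for large $d$. Run (1) or (2) twice on the same landscape, with independent uniform initial directions and independent noise. With probability at least $1-e^{-c\sqrt d}$,*
$$|\bar w_i\cdot\bar w'_j|\le d^{-1/4}\qquad\text{for all }i,j\le c\sqrt d .$$

**Stage 3: Tunneling.** The Gibbs equilibrium lies strictly below the threshold, so the second stage is a temporary equilibrium.

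**Theorem 4.5.** *Under Assumption 3.1, put $a=(E_0-E_\infty)/4$ and let $0<\epsilon<a$. There are $c,r,\lambda_0>0$ such that for each fixed $\lambda_e\le\lambda_0$ the following hold, with probability tending to $1$ over the landscape as $d\to\infty$.*

*(i) There is a spherical cap of radius $r$ such that, from each of its points, (2) satisfies $\mathcal L(w_k)\le-E_\infty-a$ for all $k\le e^{cd}$, with probability at least $1-e^{-cd}$.*

*(ii) $\mu(\mathcal L\le-E_\infty-a)\ge1-e^{-d}$.*

*(iii) If $W_0\sim\mathbf m$, then (3) satisfies $\mathcal L(W_t)\ge-E_\infty-\epsilon$ for all $t\le c\sqrt d/\zeta$, with probability at least $1-e^{-cd}$. Consequently, the total variation distance between the law of $W_t$ and $\mu$ tends to $1$, uniformly over these times.*

Parts (i) and (ii) are routine consequences of Proposition 3.3. Part (i) shows that the exceptional set in Theorem 4.3 cannot be removed, and that (2) has not mixed by step $cd$.

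## 5. Discussions

### 5.1. Interpretation of initial parameter independence

In this model, the loss forgets the initialization although the parameters have not mixed. Above the threshold, every point has a positive fraction of unstable directions, and the noise drives SGD down. Below it there are exponentially many better minima, but $o(d)$ gradients do not reveal where any of them is. Typical runs are held at one level between these two constraints.

Since Theorem 4.2 allows any algorithm, a later learning rate decay or a change of optimizer cannot take the loss more than $\epsilon$ below the threshold within $cd$ steps.

### 5.2. Open questions

**Question 5.1.** *Under Assumption 3.1, do the exact gradient flow basins of the minima below $-E_\infty-\epsilon$ have total volume $o(1)$?*

**Question 5.2.** *Does the barrier at $-E_\xi$ persist for $o(d^2)$ gradient evaluations? Does the asymptotic orthogonality of independent runs persist for $o(d)$ steps?*

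## A. Gaussian estimates and proof of Lemma 3.2

We use four standard facts.

**(G1) Adaptive conditioning.** Let $G$ be a standard Gaussian vector. Reveal its projections onto a sequence of subspaces, each chosen measurably from an independent seed and the earlier projections. Given everything revealed, the projection of $G$ onto the orthogonal complement of these subspaces is standard Gaussian there. This follows by induction from the independence of orthogonal projections.

**(G2) Suprema.** If $G$ is standard Gaussian in $\mathrm{Sym}^r(\mathbb R^n)$ and $s\ge1$, then with probability at least $1-e^{-s}$,
$$\sup_{|v_i|\le1}|\langle G,v_1\otimes\dots\otimes v_r\rangle|\le C_r\sqrt{n+s}.$$
The same bound holds for the norm of an $n\times n$ random matrix $Z$ such that $u^\top Zv$ is $1$-subgaussian for all unit $u,v$. Both follow from a union bound over nets.

**(G3) Martingales.** If $M_j$ are predictable matrices with $\|M_j\|\le\alpha$, then
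$$\mathbb P\Big(\max_{i\le n}\Big|\sum_{j<i}M_jz_j\Big|>6\alpha\sigma\sqrt n\Big)\le e^{-d}.$$
To see this, apply the exponential maximal inequality in each direction of a $\frac12$-net of size $5^d$. The same proof works for stochastic integrals.

**(G4) Small balls.** Suppose a Gaussian vector has variance at least $v$ in every direction of some $m$-dimensional subspace. Then it lies in a given ball of radius $R$ with probability at most $(eR^2/(mv))^{m/2}$. This is the maximal density of its projection times the volume of the ball.

*Proof of Lemma 3.2.* Part (a) follows from (G2) with $n=s=d$.

At a fixed $x$, the matrix in (b) is a GOE matrix of size $d-1$ with off-diagonal variance $p(p-1)/d$. Its limiting spectral edge is $2\sqrt{p(p-1)}=pE_\infty$. A deviation of size $\delta/2$ from the semicircle law has probability at most $e^{-c(\delta)d^2}$ (Ben Arous & Guionnet, 1997). Take a union bound over a fine net of size $e^{C(\delta)d}$. By (G2), the eigenvalues are Lipschitz in $x$ with a constant independent of $d$, so the estimate extends to the whole sphere. ∎

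## B. Proof of the descent stage

Assume $\epsilon\le1$. Fix a landscape satisfying Lemma 3.2 with $\delta$ small in terms of $\epsilon$. By (4), there is $\delta_1=\delta_1(\epsilon)>0$ such that
$$\mathcal L(x)\ge-E_\infty+\epsilon\ \Longrightarrow\ \overline\nabla^2\mathcal L(x)\text{ has at least }\delta_1d\text{ eigenvalues}\le-\epsilon.\tag{5}$$

At each step, except with probability $e^{-cd}$, we have $|z_k|\le2\sigma$ and, by (G4), $|g(\bar w_k,z_k)|\ge\sigma/2$. We stop the process after the first failure of these bounds.

### B.1. The effective learning rate

For (1), put $\gamma_k=\zeta_k^{-2}$ and $g_k=g(\bar w_k,z_k)$. Since $g_k\perp w_k$,
$$\gamma_{k+1}=(1-\lambda_e)^4\gamma_k+2(1-\lambda_e)^2|g_k|^2+|g_k|^4/\gamma_k .$$
Hence $\gamma_1\le C(\zeta_0+\zeta_0^{-1})^2$. For $k\ge1$ we have $\gamma_k\ge c$, and therefore
$$c\le\gamma_{k+1}-(1-\lambda_e)^4\gamma_k\le C.$$
Summing the geometric series gives
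$$c\sqrt{\lambda_e}\le\zeta_k\le C\sqrt{\lambda_e}\qquad\text{for }k\ge1+\lambda_e^{-1}\log(\zeta_0+\zeta_0^{-1}).\tag{6}$$
For (2), these bounds hold from the start, with $\zeta_k=\zeta$.

### B.2. One block of steps

Condition on the past at a step $k$ where (6) holds. Put $h=\zeta_k$ and $n=\lceil T/h\rceil$, where $T\ge4$ is a constant chosen below. Renumber the noise so that the block starts with $z_0$.

Up to positive scalar factors, the next $n$ iterates are
$$u_0=\bar w_k,\qquad u_{j+1}=u_j-h_j\,g(u_j,z_j),$$
where $h_j=h(1-\lambda_e)^{-2j-1}$ for (1) and $h_j=h|u_j|^2$ for (2). Each increment is orthogonal to $u_j$, and $\lambda_e\le Ch^2$. So, if $h$ is small in terms of $T$,
$$1\le|u_j|^2\le1+ChT\le2,\qquad h\le h_j\le h(1+ChT)\le2h.\tag{7}$$

**Lemma B.1.** *There are constants $C_1$ and $T$ such that, for small $h$ and outside an event of probability $4e^{-d}$, an unstopped block satisfies:*

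*(a) $\mathcal L(u_i)\le\mathcal L(u_0)+C_1hT$ for all $i\le n$;*

*(b) if $\mathcal L(u_0)\ge-E_\infty+\epsilon$, then $\mathcal L(u_n)\le\mathcal L(u_0)-C_1hT$.*

*Proof.* Let $D_i=\sum_{j<i}h_j|\nabla\mathcal L(u_j)|^2$. Taylor's formula gives
$$\mathcal L(u_i)\le\mathcal L(u_0)-D_i+N_i+Cih^2,\qquad N_i=-\sum_{j<i}h_j\nabla\mathcal L(u_j)\cdot z_j/|u_j|.$$
The martingale $N_i$ has conditionally Gaussian increments, with total variance at most $2h\sigma^2D_i/d$. The exponential maximal inequality with parameter $d/(2h\sigma^2)$ shows that $N_i\le D_i/2+2h\sigma^2$ for all $i$, except with probability $e^{-d}$. Thus
$$\mathcal L(u_i)\le\mathcal L(u_0)-D_i/2+C_1hT,$$
with $C_1$ independent of $T$. This proves (a). For (b), it suffices to show that $D_n<4C_1hT$ is unlikely.

Suppose $D_n<4C_1hT$, and put $\Delta_j=u_j-u_0$. Apply Cauchy–Schwarz to the gradient terms and (G3) to the noise terms. Outside an event of probability $e^{-d}$,
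$$\max_{j\le n}|\Delta_j|\le C_2T\sqrt h,\tag{8}$$
with $C_2$ independent of $T$. Some $j<n$ has $|\nabla\mathcal L(u_j)|^2\le4C_1h$, so $|\nabla\mathcal L(u_0)|=O_T(\sqrt h)$.

Let $A=\overline\nabla^2\mathcal L(u_0)$, extended by $Au_0=0$. Scale invariance gives $\|\nabla^2\mathcal L(u_0)-A\|\le2|\nabla\mathcal L(u_0)|$. By (7) and (8),
$$\Delta_{j+1}=(\mathrm{Id}-hA)\Delta_j-h\nabla\mathcal L(u_0)-hP_{u_0}z_j+M_jz_j+O_T(h^2).$$
Here $M_j=hP_{u_0}-h_jP_{u_j}/|u_j|$ when $|\Delta_j|\le C_2T\sqrt h$, and $M_j=0$ otherwise. These matrices are predictable and have norm $O_T(h^{3/2})$.

The first $n$ powers of $\mathrm{Id}-hA$ have norm $O_T(1)$. So by (G3), the last two terms contribute $O_T(h)$ to $\Delta_n$, except with probability $e^{-d}$. For small $h$, the Gaussian vector
$$X=h\sum_{j<n}(\mathrm{Id}-hA)^{n-1-j}P_{u_0}z_j$$
must therefore lie within $2C_2T\sqrt h$ of a vector determined at the start of the block.

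By (5), on a subspace of dimension at least $\delta_1d$ the variance of $X$ is at least
$$\frac{h^2\sigma^2}{d}\sum_{j<n}(1+h\epsilon)^{2j}\ge\frac{h\sigma^2}{d}e^{\epsilon T/2}.$$
Choose $T$ so large that
$$\frac{4eC_2^2T^2}{\delta_1\sigma^2}\,e^{-\epsilon T/2}\le e^{-2/\delta_1}.$$
Then (G4) bounds the probability that $X$ lies in that ball by $e^{-d}$. ∎

### B.3. Proof of Theorem 4.1

Divide time into consecutive blocks, starting when (6) becomes valid. Each block has $O(\lambda_e^{-1/2})$ steps. We may assume $k_0\le e^{cd}$. For small $c$, a union bound shows that with probability at least $1-e^{-cd}$, no block starting before step $e^{cd}$ is stopped or violates Lemma B.1.

A block that starts above $-E_\infty+\epsilon$ lowers the loss by at least $c\sqrt{\lambda_e}$. Since $|\mathcal L|\le K$, some block starts below that level within $O(1/\lambda_e)$ steps. From then on, Lemma B.1 keeps the loss below $-E_\infty+\epsilon+O(\sqrt{\lambda_e})$. Take $\lambda_0$ small and replace $\epsilon$ by $\epsilon/2$. ∎

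## C. Proof of the diffusion stage

### C.1. Relevant tensor spaces

For a subspace $V\subset\mathbb R^d$, put
$$\mathcal G(V)=\bigoplus_{r:\,b_r\ne0}\mathrm{Sym}^r(V),\qquad\mathcal F(V)=\bigoplus_{r:\,b_r\neq0}\mathrm{Sym}^{r-1}(V).$$
Then $G=(G_r)_r$ is standard Gaussian in $\mathcal G(\mathbb R^d)$. Let $\mathrm{Sym}$ denote the orthogonal projection onto symmetric tensors. For $x,u\in\mathbb R^d$ and $t\in\mathcal F(\mathbb R^d)$, define
$$\Phi(x)=(b_rx^{\otimes r})_r,\qquad\psi(x)=(b_r\sqrt r\,x^{\otimes(r-1)})_r,\qquad t\circ u=(\sqrt r\,\mathrm{Sym}(t_r\otimes u))_r .$$
These definitions give
$$\sqrt d\,H(x)=\langle G,\Phi(x)\rangle,\qquad\sqrt d\;u\cdot\nabla H(x)=\langle G,\psi(x)\circ u\rangle,\tag{9}$$
$$\langle t\circ u,\Phi(x)\rangle=\langle t,\psi(x)\rangle\,(u\cdot x),\qquad|P_{\mathcal F(V)}\psi(x)|^2=\xi'(|P_Vx|^2).\tag{10}$$

If $u\perp V$, then $t\circ u\perp\mathcal G(V)$. Moreover, for arbitrary $t$ and $u'$,
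$$\langle t\circ u,t'\circ u'\rangle=\langle t,t'\rangle\,(u\cdot u')\qquad\text{if }t'\in\mathcal F(V)\text{ and }u\perp V.\tag{11}$$
Indeed, only the permutations that pair $u$ with $u'$ contribute, and they form a fraction $1/r$ of all permutations.

### C.2. The landscape in a basis adapted to the algorithm

Put $n=2k+1\le d$. We construct orthonormal vectors $e_1,\dots,e_n$ and write $V_i=\mathrm{span}(e_1,\dots,e_i)$. We also construct tensors $t_i\in\mathcal F(V_{i-1})$, which are mutually orthogonal and have norm $0$ or $1$.

Step $i$ is one of two moves. The move is selected using the seed and the information revealed so far.

- **Move A.** Choose a unit vector $e_i\perp V_{i-1}$. Put $t_i=0$ and $y_i=0$.
- **Move B.** Choose a unit tensor $t_i\in\mathcal F(V_{i-1})$ orthogonal to $t_1,\dots,t_{i-1}$. Reveal the vector $y_i\in V_{i-1}^\perp$ defined by $y_i\cdot u=\langle G,t_i\circ u\rangle$ for $u\in V_{i-1}^\perp$. Put $e_i=y_i/|y_i|$.

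After either move, reveal the projection of $G$ onto $\mathcal G(V_i)$. We will see that $y_i\ne0$ almost surely in Move B. Since $y_l\in V_l$,
$$\langle G,t_l\circ u\rangle=0\qquad\text{for }u\perp V_l.\tag{12}$$

These moves simulate the algorithm. For a query $x$, use Move A to bring $x$ into the current space $V$. Then use Move B to bring $\psi(x)$ into the span of the $t_l$. If either move is unnecessary, replace it by an arbitrary Move A. By (9) and (12), $\nabla H(x)$ now lies in $V$. Hence both $H(x)$ and $\nabla H(x)$ are determined by the revealed projection of $G$ onto $\mathcal G(V)$. A final Move A adds $x_{k+1}$, and then $V_n$ contains the span of the algorithm.

**Lemma C.1.** *In Move B, $y_i$ is conditionally standard Gaussian in $V_{i-1}^\perp$. Moreover, on an enlarged probability space there are a standard Gaussian $\widetilde G\in\mathcal G(\mathbb R^n)$ and an array $(Z_{li})_{l\le i}$ of i.i.d. standard Gaussians with the following property. For every $v\in\mathbb R^n$, with $x=\sum_iv_ie_i$ and $a_l=\langle t_l,\psi(x)\rangle$,*
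$$\sqrt d\,H(x)=\sum_i|y_i|\,a_iv_i+\langle\widetilde G,\Phi(v)\rangle-\sum_{l\le i}Z_{li}\,a_lv_i.\tag{13}$$

We do not claim that $\widetilde G$ and $Z$ are independent of each other.

*Proof.* We show by induction that the subspace revealed after step $i$ is
$$\mathcal R_i=\mathcal G(V_i)\oplus\bigoplus_{l\le i}t_l\circ V_i^\perp .$$
By (11), in Move B the map $u\mapsto t_i\circ u$ is an isometry on $V_{i-1}^\perp$, and its image is orthogonal to $\mathcal R_{i-1}$. So (G1) gives the law of $y_i$.

Once $e_i$ is known, put
$$\mathcal N_i=\mathcal G(V_i)\ominus\mathcal G(V_{i-1}),\qquad\mathcal K_i=\mathrm{span}\{t_l\circ e_i:l\le i\}\subset\mathcal N_i .$$
At that moment, the revealed subspace is
$$\mathcal G(V_{i-1})\oplus\mathcal K_i\oplus\bigoplus_{l\le i}t_l\circ V_i^\perp.$$
It is orthogonal to $\mathcal N_i\ominus\mathcal K_i$. By (G1), the projection of $G$ onto $\mathcal N_i\ominus\mathcal K_i$ is conditionally standard Gaussian. Revealing it gives $\mathcal R_i$, which completes the induction.

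The nonzero tensors $t_l\circ e_i$, $l\le i$, form an orthonormal basis of $\mathcal K_i$. By (12), the projection of $G$ onto $\mathcal K_i$ is $|y_i|\,t_i\circ e_i$. Take $Z$ independent of $G$ and the seed, and replace this projection by Gaussian noise:
$$\widetilde G=P_{\mathcal G(V_n)}G-\sum_i|y_i|\,t_i\circ e_i+\sum_{l\le i}Z_{li}\,t_l\circ e_i .$$

Condition on the history up to the choice of $e_i$, and on the earlier columns of $Z$. This determines the components of $\widetilde G$ in $\mathcal N_1,\dots,\mathcal N_{i-1}$, while its component in $\mathcal N_i$ is standard Gaussian. In the coordinates $e_1,\dots,e_n$, the $\mathcal N_i$ are fixed subspaces that decompose $\mathcal G(\mathbb R^n)$ orthogonally. Hence $\widetilde G$ is standard Gaussian in these coordinates.

Pairing $\widetilde G$ with $\Phi(x)$ and using (9) and (10) gives (13). ∎

### C.3. The deterministic inequality

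**Lemma C.2.** *Let $|v|=1$ and $q_i=v_1^2+\dots+v_i^2$. If $\sum_{l\le i}a_l^2\le\xi'(q_{i-1})$ for every $i$, then $\sum_i|a_iv_i|\le E_\xi$.*

*Proof.* Define $f(q)=|a_i|/|v_i|$ for $q\in(q_{i-1},q_i]$, ignoring empty intervals. Then $\int_0^1f=\sum_i|a_iv_i|$. For $q\in(q_{i-1},q_i]$,
$$\int_0^qf^2\le\sum_{l\le i}a_l^2\le\xi'(q)=\int_0^q\xi''.$$
The weight $\omega=(\xi'')^{-1/2}$ is nonincreasing on $(0,1]$. It is therefore a superposition of indicators of intervals $(0,q)$, and so
$$\int_0^1\omega f^2\le\int_0^1\omega\,\xi''=E_\xi.$$
Also $\int_0^1\omega^{-1}=E_\xi$. Cauchy–Schwarz now gives $\int_0^1f\le E_\xi$. ∎

### C.4. Proof of Theorem 4.2

Let $x=\sum_i v_ie_i$ be a unit vector in $V_n$. The tensors $t_1,\dots,t_i$ lie in $\mathcal F(V_{i-1})$. Bessel's inequality and (10) therefore give
$$\sum_{l\le i}a_l^2\le\xi'(q_{i-1}).$$
By (13) and Lemma C.2,
$$\sqrt d\,|H(x)|\le E_\xi\max_i|y_i|+\sup_{|v|=1}|\langle\widetilde G,\Phi(v)\rangle|+\sqrt{\xi'(1)}\,\|Z\|,$$
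where $Z$ is regarded as a triangular matrix. The right side does not depend on $x$.

Gaussian concentration and (G2) show that, with probability at least $1-e^{-s}$, we have $\max_i|y_i|\le\sqrt d+C\sqrt{n+s}$ and the other two terms are at most $C\sqrt{n+s}$. Dividing by $\sqrt d$ proves the theorem. ∎

### C.5. Proof of Theorem 4.3

First let $\bar w_0\sim\mathbf m$, and take probabilities over the landscape, $\bar w_0$ and the noise together. Let $\epsilon'$ be a sufficiently small multiple of $\min(\epsilon,1)^3$.

By Theorem 4.2, there is $c_1>0$ such that any given algorithm with at most $c_1d$ gradient evaluations finds a loss below $-E_\infty-\epsilon'$ with probability at most $e^{-c_1d}$.

Fix $k\in[k_0,c_1d/2]$. Theorem 4.1 then gives $|\mathcal L(w_k)+E_\infty|\le\epsilon'$, except with exponentially small probability. This proves (i). Part (iii) follows from it by (4) and Lemma 3.2(b).

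For (ii), we continue the run by further steps that would break the barrier if (ii) failed.

If $|\overline\nabla\mathcal L(\bar w_k)|>\epsilon$, one gradient step of a suitable constant size lowers the loss by $c\epsilon^2>2\epsilon'$.

Suppose instead that $A=\overline\nabla^2\mathcal L(\bar w_k)$ has an eigenvalue below $-\epsilon$. A product $Av$ costs at most $p$ gradient evaluations, because $s\mapsto\nabla H(\bar w_k+sv)$ is a polynomial of degree $p-1$. Apply $2K\,\mathrm{Id}-A$ to a uniformly random unit tangent vector $\lfloor c_1d/(4p)\rfloor$ times.

For any fixed $c_2>0$, the initial overlap with a bottom eigenvector is at least $e^{-c_2d}$, except with exponentially small probability. If $c_2$ is small enough, the normalized result $v$ therefore satisfies $v^\top Av\le-\epsilon/2$. Moving a distance $s$ along the great circle in one of the directions $\pm v$ lowers the loss by at least $\epsilon s^2/4-Cs^3$. For $s$ a small multiple of $\epsilon$, this exceeds $2\epsilon'$.

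In both cases, an algorithm with at most $c_1d$ gradient evaluations finds a loss below $-E_\infty-\epsilon'$. So (ii) fails with exponentially small probability.

A union bound over $k$ gives a total failure probability of at most $e^{-3cd}$, for some $c\in(0,c_1/2]$. Markov's inequality, applied first over the landscape and then over $\bar w_0$, yields the set $\Lambda$. ∎

### C.6. Proof of Theorem 4.4

Here $\mathcal G(V)=\mathrm{Sym}^p(V)$. Put $m=d^{-1/4}$ and $k=\lfloor c_1\sqrt d\rfloor$, with $c_1$ small. Then $km^2\le c_1$.

**The first run.** Let $V$ be the span of its initial point, its first $k$ noise vectors and its first $k$ gradients $\nabla H(\bar w_j)$. This space contains $w_0,\dots,w_k$.

By (9), the run reveals $\Pi G$, where $\Pi$ is the projection onto
$$\mathcal R=\mathrm{span}\{\psi(\bar w_j)\circ u:\ j<k,\ u\in\mathbb R^d\}.$$
The parts of $\mathcal R$ with $u\in V$ and with $u\perp V$ are orthogonal, and $G$ vanishes on the second. Hence $\Pi G\in\mathcal G(V)$. Since $\dim\mathcal R\le kd$, (G1) gives $|\Pi G|\le2\sqrt{kd}$, except with probability $e^{-cd}$.

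**The second run.** Define $V',\mathcal R',\Pi'$ in the same way at each moment of the second run. They have the same properties. Gram–Schmidt produces orthonormal vectors $e_i=y_i/|y_i|$, for $i\le2k+1$, spanning spaces $V_i'$. There are two kinds of step.

- For the initial point or a noise vector, $y_i$ is the projection onto $V_{i-1}'^\perp$ of a fresh standard Gaussian vector.
- For a gradient, let $t_i$ be the normalized part of $\psi(\bar w'_j)$ orthogonal to its predecessors. Define $y_i\in V_{i-1}'^\perp$ by $y_i\cdot u=\langle G,t_i\circ u\rangle$. If that part is zero, the gradient already lies in $V'$ and no step is needed.

By (11), the space $\mathcal S_i=t_i\circ V_{i-1}'^\perp$ is orthogonal to the current $\mathcal R'$, and so to the earlier $\mathcal S_l$. Given only the past of the second run, $y_i$ is thus standard Gaussian in $V_{i-1}'^\perp$. In particular $|y_i|\ge\sqrt d/2$ for all $i$, except with probability $e^{-cd}$.

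Now condition on the first run as well. By (G1), $y_i$ is Gaussian with covariance at most $\mathrm{Id}$ and some mean $\nu_i$. For steps of the first kind, $\nu_i=0$. For steps of the second kind,
$$\nu_i\cdot u=\langle G_*,t_i\circ u\rangle\quad(u\perp V'_{i-1}),\qquad G_*=P_{\mathcal R+\mathcal R'}G .$$
By (G2), the matrix with columns $P_V(y_i-\nu_i)$ has norm at most $C\sqrt k$, except with probability $e^{-k}$. We work on the event that all these bounds hold.

**Bounding the means.** Suppose there is a first index $\tau$ with $\|P_VP_{V'_\tau}\|>m$.

Let $\mathcal A$ consist of the symmetric tensors of degree at most one in $V^\perp$. Define $\mathcal A'$ similarly from $V'_{\tau-1}$. Then $\mathcal R\subset\mathcal A$. At each step $i\le\tau$, both $\mathcal S_i$ and the current $\mathcal R'$ lie in $\mathcal A'$.

A tensor in $\mathcal A$ is a sum of $p+1$ orthogonal pieces, each having at least $p-1$ slots in $V$. When it is paired with a piece of a tensor in $\mathcal A'$, at least $p-2$ slots pair $V$ with $V'_{\tau-1}$. Each such slot contributes a factor $m$. Since $p\ge3$, for $\alpha\in\mathcal A$ and $\alpha'\in\mathcal A'$,
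$$|\langle\alpha,\alpha'\rangle|\le\begin{cases}Cm\,|\alpha||\alpha'|&\text{always},\\ Cm^2|\alpha||\alpha'|&\text{if }\alpha\in\mathcal G(V)\text{ or }\alpha'\in\mathcal G(V'_{\tau-1}).\end{cases}\tag{14}$$

At a gradient step $i\le\tau$, write $G_*=\alpha+\alpha'$ with $\alpha\in\mathcal R$ and $\alpha'\in\mathcal R'$. Then $\alpha=\Pi G-\Pi\alpha'$ and $\alpha'=\Pi'G-\Pi'\alpha$. By (14),
$$|\Pi\alpha'|\le Cm^2\sqrt{kd}+Cm|\Pi'\alpha|,\qquad|\Pi'\alpha|\le Cm^2\sqrt{kd}+Cm|\Pi\alpha'|.$$
For large $d$, it follows that $|\Pi\alpha'|\le Cm^2\sqrt{kd}$. Since $\mathcal S_i\perp\alpha'$, another use of (14) gives
$$|\nu_i|=|P_{\mathcal S_i}\alpha|\le|P_{\mathcal S_i}\Pi G|+Cm^3\sqrt{kd}.$$

The $\mathcal S_i$ are orthogonal subspaces of $\mathcal A'$, so $\sum_{i\le\tau}|P_{\mathcal S_i}\Pi G|^2\le Cm^4kd$ by (14). Therefore
$$\sum_{i\le\tau}|\nu_i|^2\le Cd\,(km^4+k^2m^6)\le Cc_1dm^2 .$$

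**Conclusion.** The norm $\|P_VP_{V'_\tau}\|$ equals the norm of the matrix with columns $P_Vy_i/|y_i|$, $i\le\tau$. Hence
$$\|P_VP_{V'_\tau}\|\le\frac2{\sqrt d}\Big(C\sqrt k+Cm\sqrt{c_1d}\Big)\le C\sqrt{c_1}\,m .$$
For small $c_1$, this contradicts the definition of $\tau$. Thus $\|P_VP_{V'}\|\le m$ at the end of both runs, which proves the theorem. ∎

## D. Proof of the tunneling stage

Let $x_*$ minimize $\mathcal L$ on the sphere. With probability tending to $1$, Lemma 3.2(a) holds and $\mathcal L(x_*)\le-E_\infty-3a$. For a small constant $r$, we then have $\mathcal L\le-E_\infty-2a$ on the cap $|x-x_*|\le r$.

*Proof of Theorem 4.5(i).* We first show that $\overline\nabla^2\mathcal L(x_*)\succeq\kappa\,\mathrm{Id}$ for some constant $\kappa>0$, with probability tending to $1$.

Let $\mathcal B$ be the set of tensors described in Proposition 3.3(b), with $u=-(E_0+E_1)/2$. Its measure is exponentially small. By Gaussian isoperimetry, its $\kappa\sqrt d$-neighborhood has measure $o(1)$ if $\kappa$ is small.

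Suppose that $\mathcal L(x_*)\le u$ and that $v^\top\overline\nabla^2\mathcal L(x_*)v<\kappa$ for a unit tangent vector $v$. Subtract $\kappa(x_*\cdot x)^{p-2}(v\cdot x)^2$ from $H(x)$. This moves $G$ by at most $\kappa\sqrt d$. It keeps $x_*$ critical with the same value, and it makes the curvature along $v$ negative. So $G$ lies in that neighborhood of $\mathcal B$, which proves the claim.

Put $\rho(x)=1-x\cdot x_*=|x-x_*|^2/2$. After decreasing $r$, we have $\overline\nabla\mathcal L(x)\cdot(x-x_*)\ge\kappa\rho(x)$ on the cap. If $w_k$ is in the cap and $|z_k|\le2\sigma$, then (2) gives
$$\rho(w_{k+1})\le(1-\kappa\zeta)\rho(w_k)+\zeta\,x_*\cdot P_{w_k}z_k+C\zeta^2.$$
Except with exponentially small probability per step, $|z_k|\le 2\sigma$ and $x_*\cdot P_{w_k}z_k\le\kappa r^2/4$. If also $C\zeta\le\kappa r^2/4$, then $w_{k+1}$ stays in the cap. A union bound over $e^{cd}$ steps finishes the proof. ∎

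*Proof of Theorem 4.5(ii).* The cap has measure at least $(r/3)^d$. Hence
$$\mu(\mathcal L>-E_\infty-a)\le(3/r)^de^{-ad/\theta},$$
which is at most $e^{-d}$ for small $\theta$. ∎

*Proof of Theorem 4.5(iii).* Assume $\theta\le1$ and put $X_\tau=W_{\tau/\zeta}$. In $\mathbb R^d$, this process solves
$$dX=-\overline\nabla\mathcal L(X)\,d\tau+\sqrt{2\theta/d}\;P_X\,dB-\theta(1-1/d)X\,d\tau .$$

For a small constant $b$, let $T=b\sqrt d$ and $h=\sqrt{b/d}$. Let $[\tau]$ be $\tau$ rounded down to a multiple of $h$. Define $Y$ by the same equation and initial law, with the gradient term replaced by $P_{Y_\tau}\overline\nabla\mathcal L(Y_{[\tau]})$.

The grid values of $Y$ up to time $T$ are produced by an algorithm with at most $\sqrt b\,d+1$ gradient evaluations. Let $\mathcal E$ be the event that the loss is below $-E_\infty-\epsilon/2$ at some grid time. By Theorem 4.2, for all small $b$, the event $\mathcal E$ has probability at most $e^{-c_1d}$ for $Y$. Here $c_1>0$ does not depend on $b$.

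Fix a landscape satisfying Lemma 3.2(a). For large $d$ we have $h\le\theta$. By (G3), except with probability $(T/h+1)e^{-d}$,
$$|X_\tau-X_{[\tau]}|\le C\sqrt{\theta h}\qquad\text{for all }\tau\le T.\tag{15}$$

By Girsanov's theorem, the law of $X$ has density $\exp(M_T+\frac12\langle M\rangle_T)$ with respect to that of $Y$. Here $M$ is a continuous martingale under the law of $X$, and on the event (15),
$$\langle M\rangle_T\le\frac d{2\theta}\int_0^T|\overline\nabla\mathcal L(X_\tau)-\overline\nabla\mathcal L(X_{[\tau]})|^2d\tau\le CdTh=Cb^{3/2}d .$$
Choose $b$ so that this is at most $c_1d/4$. The probability that (15) holds and $M_T>c_1d/4$ is then at most $e^{-c_1d/8}$.

Outside these exceptional events, the density is at most $e^{c_1d/2}$. Averaging over the landscape shows that $\mathcal E$ has exponentially small probability for $X$. By (15), the loss changes by $o(1)$ between grid times. Markov's inequality over the landscape now gives the bound in (iii). The total variation statement follows from this bound and (ii), because $\epsilon<a$. ∎
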